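# When a Compression Ratio Is Enough: Approximate MDL for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-part Minimum Description Length (MDL) predicts reliably if its objective is minimized up to an additive constant (Li et al., 2026). An optimizer that is off by a fixed percentage carries no such guarantee: it may return a model that fits the entire observed prefix and is wrong from the next symbol on. We prove that hidden Markov models with a fixed number of states cannot fail in this way. We require no lower bound on transition probabilities, no mixing and no identifiability.

On every stationary ergodic source, a model that compresses the past within a factor $1+\varepsilon$ of the optimum also predicts the future within that factor, asymptotically, in log-loss. If the source is itself hidden Markov, then with high probability every model that wastes $C=O(t)$ bits on the first $t$ symbols wastes $O(Cm/t+\log^2t)$ bits on the next $m\le t$. An adversary who picks a new model before each symbol can force expected squared error only $O(((C+1)/t)^\alpha)$, where $\alpha>0$ depends only on the numbers of states and symbols.

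These guarantees rest on the nonnegativity of the parameters. If negative entries are allowed, as in observable operator models and hidden quantum Markov models, all three fail in dimension four, with an optimization gap of $O(t^{4/5})$ bits.

## 1 Introduction

The MDL principle ranks explanations by the length of the code they give to the data, counting the explanation itself (Rissanen, 1978). When the source lies in a countable class, the forecasts of the best explanation have finite total squared error (Poland and Hutter, 2005). Li, Mao, Teng and Yang (2026) asked how much of this survives inexact minimization. They showed that a constant additive gap preserves finite error under sufficient regularization, and that a multiplicative gap does not.

A constant gap is a severe requirement, since the number of wasted bits must stay bounded as the data grow. Compressors and language models are compared in bits per symbol, and a fixed shortfall in that unit is a multiplicative gap. Some permanent error is then unavoidable, as a slightly biased coin shows. One would hope that the error is at least commensurate with the gap.

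In the universal class it is not. On fair-coin data, the model "toss a fair coin $t$ times, then output zeros" takes $O(\log t)$ bits to describe and fits the first $t$ symbols as well as the truth does. It is almost optimal as a compressor and useless as a predictor. We call such a model a *time bomb*.

Counting parameters does not exclude time bombs: Section 4 finds them in a one-parameter family. The usual remedy is to assume that every model forgets the past at a uniform rate, which rules out long memory. Hidden Markov models (HMMs) are the basic test case, because their forecasts can depend on arbitrarily remote symbols and on arbitrarily small parameters.

### 1.1 Our contributions

We study the following question.

*Can a compression ratio guarantee prediction in a class of models with unbounded memory?*

For HMMs with a fixed number of states the answer is yes. Our bounds hold simultaneously for all models that fit the data. They therefore apply to any optimizer and any regularization strength $\lambda\ge0$, including plain maximum likelihood.

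**Summary of main results.**

- *The ratio transfers without loss.* A $(1+\varepsilon)$-approximate compressor is a $(1+\varepsilon)$-approximate predictor on every stationary ergodic source, whether or not the source is in the class.
- *The price of a gap is linear.* On an HMM source, refitting at powers of two gives cumulative squared error $O(\varepsilon T+\log^3T)$. The first term is optimal up to a constant.
- *Each individual forecast is protected.* On an HMM source, every sublinear gap gives vanishing next-symbol error, at a polynomial rate in the gap per symbol.
- *Nonnegativity is essential.* Four-dimensional models given by the same matrix formula, but with signed entries, contain time bombs.

| Models | Optimization gap | Guarantee |
|---|---|---|
| Countable class, $\lambda\ge1$ (Li et al., 2026) | constant | finite cumulative error |
| Universal class | $O(\log t)$ | none |
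| HMMs, ergodic source (Corollary 3.1) | factor $1+\varepsilon$ | log-loss within factor $1+\varepsilon$ |
| HMMs, refit at powers of two (Corollary 3.2) | factor $1+\varepsilon$ | cumulative error $O(\varepsilon T+\log^3T)$ |
| HMMs, refit at every step (Corollary 3.3) | factor $1+\varepsilon$ | one-step error $O((\varepsilon+1/t)^\alpha)$ |
| Signed models of dimension four (Theorem 4.1) | $O(t^{4/5})$ | none |

### 1.2 Related work

The approximation framework is that of Li et al. (2026). Their upper bound grows as $2^{C/\lambda}$ with the gap $C$, and they show that this is unavoidable for general classes. It gives no information once $C$ exceeds a multiple of $\log t$.

A second line of work concerns maximum likelihood for HMMs. Baum and Petrie (1966) and Leroux (1992) proved consistency. Douc et al. (2011) allow zero transitions and an $o(t)$ optimization gap, and conclude that the *parameter* converges up to equivalence. That conclusion does not by itself control forecasts conditioned on the whole training sequence. Results under misspecification use forgetting conditions (Douc and Moulines, 2012). The closest finite-sample result is the oracle inequality of Lehéricy (2021). It covers nonparametric emissions, but requires a mixing and forgetting source and transition probabilities at least of order $1/\log t$. We know of no earlier prediction bound for the unrestricted finite-state maximum likelihood estimator, even with exact optimization.

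A third line designs special predictors. Han, Jiang and Wu (2024) average the conditionals of a universal code and attain the minimax risk $\Theta(\log t/t)$ for stationary HMMs. Their constants are uniform over sources, while ours depend on the source. Our subject is the single model that an arbitrary optimizer returns.

Several tools are borrowed. Combining compactness with an ergodic theorem for matrix products follows Leroux (1992). Lemma A.1 is the standard bound on a Shtarkov (1987) sum. The finite equivalence test for HMMs is classical (Paz, 1971), and Lemma A.3(a) is an error bound of the type in Hoffman (1952). Lemma A.4 is a quantitative form of the merging of opinions (Blackwell and Dubins, 1962), and its proof uses the affinity telescoping of Li et al. (2026, Lemma A.2).

## 2 Preliminaries: hidden Markov models and approximate selection

Fix an alphabet $\mathcal X$ of size $q\ge2$ and an integer $d\ge1$. Logarithms are binary. Let $\Theta$ be the compact set of tuples $A=(A_a)_{a\in\mathcal X}$ of nonnegative $d\times d$ matrices whose sum is row-stochastic. A probability row vector $\pi$ and a tuple $A$ define the measure
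$$\nu(x)=\pi A_x\mathbf 1,\qquad A_x=A_{x_1}\cdots A_{x_n}.\tag{1}$$
Write $\mathcal H_d$ for the class of these measures. It includes all HMMs with at most $d$ states in the usual transition-and-emission form. The *filter* of $\nu$ after $x$ is $\pi A_x/\nu(x)$.

For $X\sim\mu$, define the log-loss and the excess log-loss by
$$\ell_\nu(s,t)=-\log\nu(X_{s+1:t}\mid X_{1:s}),\qquad \Delta_\nu(s,t)=\ell_\nu(s,t)-\ell_\mu(s,t).$$
We omit $s$ when it is $0$. The next-symbol squared error is
$$\operatorname{err}_t(\nu)=\sum_a\big(\nu(a\mid X_{1:t})-\mu(a\mid X_{1:t})\big)^2.$$

**Definition 2.1 (Approximate Selector).** Let $\mathcal M$ be a countable class with positive weights $w_\nu$ of sum at most one, and let $\lambda\ge0$. The score of $\nu$ at time $t$ is $L_t(\nu)=\lambda\log(1/w_\nu)+\ell_\nu(t)$. An *$(\varepsilon,C_t)$-selector* chooses from $X_{1:t}$ a model $\nu_t\in\mathcal M$ with
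$$L_t(\nu_t)\le(1+\varepsilon)\inf_{\nu\in\mathcal M}L_t(\nu)+C_t .$$
For $\lambda=0$ the weights play no role, and we also allow $\mathcal M=\mathcal H_d$.

Constants denoted by $c$ or hidden in $O(\cdot)$ may depend on $\mu,d,q$. In statements about selectors they may also depend on $\lambda$ and $w_\mu$.

If $\mu\in\mathcal H_d$, then $\ell_\mu(t)=O(t)$ on every possible history. So when $\mu\in\mathcal M\subseteq\mathcal H_d$ and $\varepsilon\le1$, comparison with the score of $\mu$ gives
$$\Delta_{\nu_t}(t)\le c(\varepsilon t+1)+C_t.\tag{2}$$

## 3 Prediction guarantees for hidden Markov models under multiplicative approximation

Throughout this section $\mathcal M\subseteq\mathcal H_d$. Complete proofs are in Appendix A.

**Transfer of the approximation ratio.** The first theorem does not assume that the source is an HMM.

**Theorem 3.1 (Past Loss Bounds Future Loss).** *Let $\mu$ be stationary and ergodic. Almost surely, for all $K,\gamma>0$ and all sufficiently large $t$,*
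$$\ell_\nu(t,t+m)\le\frac mt\,\ell_\nu(t)+\gamma(t+m)$$
*simultaneously for all $m\ge0$ and all $\nu\in\mathcal H_d$ with $\ell_\nu(t)\le Kt$.*

**Proof idea of Theorem 3.1.** A hidden state that performs well on a long typical block performs well forever. Hidden paths contribute nonnegative terms, so that state bounds the likelihood from below at all later times. We apply this to the *last* typical block on which the model did well. Since then the model has done little better than that state, so the state has not been outweighed.

**Corollary 3.1.** *Let $\mu$ be stationary and ergodic, and suppose $h=\inf_{\nu\in\mathcal M}\limsup_n\ell_\nu(n)/n$ is finite. If $C_t=o(t)$ and $\liminf m_t/t>0$, then every $(\varepsilon,C_t)$-selector satisfies*
$$\limsup_{t\to\infty}\frac{\ell_{\nu_t}(t,t+m_t)}{m_t}\le(1+\varepsilon)h\quad\text{almost surely.}$$

This follows from Theorem 3.1, because Definition 2.1 gives $\limsup\ell_{\nu_t}(t)/t\le(1+\varepsilon)h$.

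**A finite-sample bound.** In the next two theorems the source may be periodic, reducible or nonstationary, and it may have fewer than $d$ states.

**Theorem 3.2 (Linear Price of an Optimization Gap).** *Let $\mu\in\mathcal H_d$. There is a constant $c$ such that, for each $t\ge c$, the following holds with probability at least $1-t^{-2}$. For all $0\le C\le t(\log t)/c$, all $\nu\in\mathcal H_d$ with $\Delta_\nu(t)\le C$, and all $m\le t$,*
$$\Delta_\nu(t,t+m)\le c\Big(\frac mt\,C+\log^2t\Big).$$

**Proof idea of Theorem 3.2.** We follow pairs consisting of a state of the source and a set of states of the model. A pigeonhole argument yields a family of well-matched pairs that can be continued after every possible symbol. Once the filter supports such a pair, the model loses slowly forever. While it supports none, the model loses at least twice as fast. Comparing these two rates from the last well-matched time gives the bound.

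**Corollary 3.2.** *Let $\mu\in\mathcal M$. Predict the symbols at times in $(2^j,2^{j+1}]$ with the model $\nu_{2^j}$ of an $(\varepsilon,C_t)$-selector. The cumulative expected squared error up to time $T\ge2$ is*
$$O\Big(\varepsilon T+\log^3T+\sum_{2^j<T}C_{2^j}\Big).$$

**Selection before every symbol.** In the protocol of Li et al. (2026), the selector can tailor each model to the one forecast that it will make.

**Theorem 3.3 (Next-Symbol Robustness).** *There is $\alpha=\alpha(d,q)>0$ such that, for every $\mu\in\mathcal H_d$, some constant $c$, and all $t\ge1$ and $C\ge0$,*
$$\mathbb E\Big[\sup_{\nu\in\mathcal H_d:\ \Delta_\nu(t)\le C}\operatorname{err}_t(\nu)\Big]\le c\Big(\frac{C+1}{t}\Big)^{\alpha}.$$

**Proof idea of Theorem 3.3.** The Łojasiewicz inequality lets us move the parameter slightly, to a point where each relevant degeneracy is either exact or bounded away from zero. On a typical block, every model then either loses heavily or ends in close agreement with the source. A model in close agreement dominates the source on all continuations, up to a slowly decaying factor. It therefore cannot go on to lose heavily, and agreement must hold on the final block.

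Combining Theorem 3.3 with (2) gives the following.

**Corollary 3.3.** *If $\mu\in\mathcal M$, every $(\varepsilon,C_t)$-selector has $\mathbb E\operatorname{err}_t(\nu_t)=O\big((\varepsilon+(C_t+1)/t)^\alpha\big)$. In particular, every additive gap $C_t=o(t)$ gives vanishing error.*

**Remark 3.1 (Sharpness).** On fair-coin data, the biased-coin selector of Li et al. (2026, Theorem 4.1) has a future loss ratio arbitrarily close to $1+\varepsilon$, and one-step error of order $\varepsilon$. So the factor in Corollary 3.1 and the term $\varepsilon T$ in Corollary 3.2 cannot be improved, and linear gaps do not give vanishing error.

Theorem 3.3 also cannot hold uniformly in $d$. On fair-coin data, take the $(k+1)$-state automaton that recognizes the last $k$ symbols of $X_{1:t}$. Let it predict $(3/4,1/4)$ after that pattern and $(1/2,1/2)$ elsewhere. It wastes at most one bit per occurrence, so almost surely $\Delta_\nu(t)\le2^{1-k}t$ for large $t$. Yet $\operatorname{err}_t(\nu)=1/8$.

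## 4 Signed models do not tolerate multiplicative approximation

A *signed model* is a probability measure of the form (1) in which $\sum_aA_a$ has unit row sums but the entries may be negative. These are the observable operator models of Jaeger (2000). They include the hidden quantum Markov models of Monras, Beige and Wiesner (2011).

**Theorem 4.1 (Time Bombs from Cancellation).** *Let $\mu$ be the uniform i.i.d. source on three symbols, and let $\beta$ be any distribution on those symbols with positive rational entries. There are four-dimensional signed models $(\nu_\delta)_{\delta\in\mathbb Q}$, with uniformly bounded rational entries and $\nu_0=\mu$, that have the following property. With probability tending to one as $t\to\infty$, some $\delta$ of bit length $O(\log t)$ satisfies*
$$\Delta_{\nu_\delta}(t)=O(t^{4/5})\qquad\text{and}\qquad\nu_\delta(\cdot\mid X_{1:t}y)=\beta\ \text{ for every word }y.$$
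*Suppose also that $\lambda\ge1$ and that $\mathcal M$ contains these models, with $\log(1/w_{\nu_\delta})$ at most linear in the bit length of $\delta$. Then some $(0,O(t^{4/5}))$-selector chooses such a model with probability tending to one. So does some $(\varepsilon,0)$-selector, for every $\varepsilon>0$.*

For nonuniform $\beta$, the conclusions of Theorems 3.1–3.3 all fail for this family.

**Proof idea of Theorem 4.1.** The accurate part of the model is the square of an amplitude. Each run between two separator symbols multiplies the amplitude by a factor that identifies the run and is usually close to one. We choose $\delta$ so that the factor of one recent long run is exactly zero. After that run only an inaccurate component remains. Appendix B gives the details.

## 5 Conclusion

For HMMs of fixed size, a compression ratio is a prediction guarantee. The number of parameters and the linearity of the state update do not explain this, because signed models share both. What protects an HMM is that an accurate part of the model cannot be cancelled by the rest.

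The exponent $\alpha$ produced by our proof is extremely small, and Remark 3.1 shows only that $\alpha\le1$. We have not determined its optimal value. We also do not know whether the constants in Theorems 3.2 and 3.3 can be made independent of the source. Our results do not supply an algorithm for reaching a given ratio.

## A Proofs for hidden Markov models

Write $A(s,t)=A_{X_{s+1:t}}$. Let $e_i$ be the $i$th unit row vector, and let $e_J=\sum_{j\in J}e_j$. Inequalities between vectors or matrices are entrywise.

### A.1 Proof of Theorem 3.1

We use the multiplicative ergodic theorem for possibly singular matrices (Ruelle, 1979). It implies that, for each fixed $A\in\Theta$ and each $j$, the limit of $-n^{-1}\log(e_jA(0,n)\mathbf 1)$ exists in $[0,\infty]$ almost surely.

It suffices to fix an integer $K$ and a rational $\gamma\le1/4$, and to prove the bound with $5\gamma$ in place of $\gamma$. Put $R=K+2$. Since $\Theta$ is compact, it also suffices to treat the models whose tuple lies in some neighborhood of a given $A^\circ$.

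**Step 1: Choose a block length and a neighborhood.** Let $f_j(s,n)=-\log(e_jA^\circ(s,s+n)\mathbf 1)$. Given $L$, call the time $s$ *regular* if, for every $j$,
$$f_j(s,L)\le RL\quad\Longrightarrow\quad \frac{f_j(s,n)}n\le\frac{f_j(s,L)}L+\gamma\ \text{ for all }n\ge L.$$
Almost surely this holds for all large $L$. If the limit is infinite, the premise eventually fails, and otherwise the conclusion eventually holds.

Fix $L$ so that $\Pr(0\text{ is irregular})<\gamma/R$ and $\gamma L\ge\log(2d)$. Take a neighborhood of $A^\circ$ in which
$$A\ge2^{-\gamma}A^\circ,\qquad e_jA_x\mathbf 1\le e_jA^\circ_x\mathbf 1+2^{-RL}\quad\text{for all }j\text{ and }x\in\mathcal X^L.\tag{3}$$
The first inequality is where nonnegativity is used.

By Birkhoff's theorem, almost surely for large $t$ at most $\gamma t/R$ of the times $s<t$ are irregular. Choose a residue class modulo $L$ containing at most $\gamma t/(RL)$ of them. The *blocks* are the intervals $(s,s+L]\subseteq(0,t]$ with $s$ in this class. Assume $t\ge4RL/\gamma$.

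**Step 2: Find the last cheap block.** Let $\nu=(\pi,A)$ satisfy (3) and $\ell_\nu(t)\le Kt$. Put $\rho=\ell_\nu(t)/t+2\gamma$, so that $\rho+\gamma\le R$. Call a block *cheap* if its start is regular and its loss is at most $\rho L$.

Losses are nonnegative. So if $(s',t]$ contains no cheap block, then
$$\ell_\nu(s',t)\ge\rho(t-s')-2RL-\gamma t.\tag{4}$$
For $s'=0$ this contradicts the definition of $\rho$. Hence there is a last cheap block $(s,s+L]$.

**Step 3: Follow one hidden state.** Let $v$ be the filter at time $s$. Some $j$ satisfies
$$v(j)\cdot e_jA(s,s+L)\mathbf 1\ge2^{-\rho L}/d\ge2\cdot2^{-(\rho+\gamma)L}.$$
Both factors on the left are at most one, so each obeys this lower bound. By (3), $f_j(s,L)\le(\rho+\gamma)L$. Regularity and (3) now give
$$\ell_\nu(s,t+m)\le RL+(\rho+3\gamma)(t+m-s).$$
Subtracting (4) with $s'=s+L$ yields
$$\ell_\nu(t,t+m)\le\rho m+3\gamma(t+m)+\gamma t+4RL\le\frac mt\ell_\nu(t)+5\gamma(t+m).\qquad\square$$

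### A.2 Comparing all models with a hidden Markov source

For the rest of Appendix A, let $\mu=(\pi^*,M)$, with hidden states $Z_0,Z_1,\dots$. Let $\mathcal F_s$ be generated by the symbols and states up to time $s$, and let $\Pr_i$ be the law started from state $i$. Let $p\le1/2$ be a positive lower bound on the nonzero entries of $\pi^*$ and $M$. Define
$$Q(s,t)=M(s,t)_{Z_sZ_t},\qquad S(x)=\sup_{A\in\Theta}\max_ie_iA_x\mathbf 1,\qquad S(s,t)=S(X_{s+1:t}).$$
Almost surely $0<Q\le S$. Over adjacent intervals, $Q$ is supermultiplicative and $S$ is submultiplicative.

**Lemma A.1 (Polynomial Envelope).** *With $D=qd^2+2d$,*
$$\sum_{x\in\mathcal X^n}S(x)\le(n+1)^D\qquad\text{and}\qquad\mathbb E\Big[\frac{S(s,s+n)}{Q(s,s+n)}\,\Big|\,\mathcal F_s\Big]\le(n+1)^D.$$

*Proof.* The case $n=0$ is trivial. Group the symbol-and-state paths from a state $i$ by their tables of transition counts. There are at most $(n+1)^{qd^2}$ groups. Under any $A$, the paths in one group are equally likely, so each has probability at most the reciprocal of the group's size. Hence $\sum_xS(x)\le d(n+1)^{qd^2}$. The conditional expectation is at most $d\sum_xS(x)$, and $d^2\le(n+1)^{2d}$. $\square$

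We also use the standard affinity inequality for distributions $P,P'$ on a finite set:
$$\sum_y\sqrt{P(y)P'(y)}\le1-\tfrac18\|P-P'\|_1^2.\tag{5}$$

### A.3 Proofs of Theorem 3.2 and Corollary 3.2

Let $t$ be large and put $V=t^{D+6}$. Let $\mathcal E$ be the event that $S(s,s')\le VQ(s,s')$ for all $0\le s\le s'\le2t$. By Lemma A.1 and a union bound, $\mathcal E$ fails with probability at most $t^{-3}$, from any initial state.

Suppose $(s,s']\subseteq(0,2t]$ is divided into $N$ intervals with $Q$-values $Q_1,\dots,Q_N$. On $\mathcal E$,
$$V^{-2}\prod_jQ_j\le\mu(X_{s+1:s'}\mid X_{1:s})\le V^N\prod_jQ_j.\tag{6}$$
The upper bound follows from submultiplicativity of $S$. For the lower bound, the conditional probability is at least $pQ(0,s)Q(s,s')/S(0,s)$. In particular, every model has $\Delta_\nu(s,s')\ge-3\log V$ on $\mathcal E$.

**Step 1: Reduce to polynomially many models.** Round every entry of $\pi$ and $A$ down into $\{0\}\cup\{2^{-k/t}:0\le k\le t^3\}$. This produces one of $t^{O(1)}$ substochastic models $\nu^-\le\nu$. Their filters and losses are defined by the same ratios as before, with filter $0$ after a null history.

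Hidden paths that use an entry below $2^{-t^2}$ contribute at most $d^{t+1}2^{-t^2}$ to $\nu(X_{1:t})$. If $\Delta_\nu(t)\le t\log t$, this is less than half of $\nu(X_{1:t})$, because $\mu(X_{1:t})\ge p^{t+1}$. Each other path loses a factor of at most four in the rounding. Therefore
$$\Delta_{\nu^-}(t)\le C+3,\qquad\Delta_\nu(t,t+m)\le\Delta_{\nu^-}(t,t+m)+3.\tag{7}$$
In Steps 2–4 we fix one rounded model, with tuple $A$, filters $v_s$ and excess loss $\Delta$.

**Step 2: Construct a closed family of pairs.** There are $N_0=d2^d$ pairs $(i,J)$ with $i\in[d]$ and $J\subseteq[d]$. For $0\le k\le N_0+1$ set
$$\varphi_k=\tfrac12(p/4)^{N_0+1-k},\qquad b_k=4/\varphi_0+3k.$$
Put $b=b_{N_0+1}+2$, and fix an even integer $R\ge32(b+1)$. Fix also an integer $H$ with $1\le H\le t/R^{N_0+1}$, and let $h_k=HR^{N_0+1-k}$. Define
$$\mathcal G_k=\big\{(i,J):\ \Pr\nolimits_i\big[e_JA(0,h_k)\mathbf 1\ge V^{-b_k}Q(0,h_k)\big]\ge1-\varphi_k\big\}.$$
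No pair in $\mathcal G_k$ has $J$ empty. Given $J$, let $J_n$ be the set of coordinates of $e_JA(0,n)$ that are at least $V^{-b}Q(0,n)$.

*Claim. If $k\le N_0$ and $(i,J)\in\mathcal G_k$, then with $\Pr_i$-probability at least $1-p/2$ we have $(Z_n,J_n)\in\mathcal G_{k+1}$ for all $0\le n\le h_k/2$.*

Let $F$ be the event that either $\mathcal E$ or the inequality defining $\mathcal G_k$ fails. Then $\Pr_i(F)\le2\varphi_k$. By Doob's inequality, with probability at least $1-p/2$ we have $\Pr_i(F\mid\mathcal F_n)\le\varphi_{k+1}$ for every $n$.

Fix $n\le h_k/2$ and put $n'=n+h_{k+1}\le h_k$. Outside $F$, splitting the coordinates at time $n$ according to membership in $J_n$ gives
$$V^{-b_k}Q(0,h_k)\le dV^{1-b}Q(0,n)Q(n,h_k)+dV^2Q(0,n)\,\big(e_{J_n}A(n,n')\mathbf 1\big)\,Q(n',h_k).$$
By supermultiplicativity and $V\ge2d$, the first term is at most half of the left side. It follows that
$$e_{J_n}A(n,n')\mathbf 1\ge V^{-b_{k+1}}Q(n,n').$$
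By the Markov property, $\Pr_i(F\mid\mathcal F_n)\le\varphi_{k+1}$ therefore implies $(Z_n,J_n)\in\mathcal G_{k+1}$. This proves the claim.

The case $n=0$ shows that $\mathcal G_k\subseteq\mathcal G_{k+1}$. So we can fix $k\le N_0$ with $\mathcal G_k=\mathcal G_{k+1}=:\mathcal G$. Put $h=h_{k+1}$.

Every possible first step has probability at least $p$, which exceeds $p/2$. So the case $n=1$ shows that $(i,J)\in\mathcal G$ implies $(Z_1,J_1)\in\mathcal G$ *with probability one*.

**Step 3: Loss is slow after an anchored time.** Let $J(s)=\{j:v_s(j)\ge V^{-b}\}$. Call $s$ *anchored* if $(Z_s,J(s))\in\mathcal G$.

Starting from an anchored time, divide the future into stages. A stage begins with a pair in $\mathcal G$ and follows the sets $J_n$, with time measured from the beginning of the stage. It ends when the pair leaves $\mathcal G$ or when $n=h_k/2$. If the final pair is in $\mathcal G$, it begins the next stage. Otherwise we take the pair from one step earlier and apply the one-step property just proved, which supplies a pair in $\mathcal G$ for the next stage.

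Each stage thus consists of at most two intervals. Across each interval $(a,a']$, the sets $J,J'$ at its ends satisfy
$$e_JA(a,a')\ge V^{-b}Q(a,a')\,e_{J'}.$$
The same holds, with $J'$ nonempty, for an unfinished stage. If $(s,s']$ meets $N$ stages, (6) gives $\Delta(s,s')\le(b+2(b+1)N)\log V$ on $\mathcal E$.

By the claim, each stage has full length $h_k/2$ with conditional probability at least $3/4$. By Azuma's inequality, at least a quarter of the first $N$ stages have full length, except with probability $e^{-N/8}$. Hence $N\le8(s'-s)/h_k+O(\log t)$, except with probability smaller than any prescribed power of $1/t$. Since $h_k=Rh$, we obtain
$$\Delta(s,s')\le\Big(\frac{s'-s}{2h}+c_1\log t\Big)\log V\qquad(s\text{ anchored},\ s\le s'\le2t).\tag{8}$$

**Step 4: Loss is fast without anchored times.** The *grid* consists of the nonnegative times $t,t-h,t-2h,\dots$. If a grid time $s$ is not anchored, its pair is outside $\mathcal G_{k+1}$. So with conditional probability at least $\varphi_0$,
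$$e_{J(s)}A(s,s+h)\mathbf 1<V^{-b_{k+1}}Q(s,s+h).$$
Call such a block a *failure*. On $\mathcal E$, the model gives a failure conditional probability at most $(V^{-b_{k+1}}+dV^{1-b})Q\le V^{-b_0}Q$. It gives any block conditional probability at most $VQ$.

Apply Azuma's inequality to the indicators of "anchored or a failure". Any $N$ consecutive blocks with unanchored starts contain at least $\varphi_0N/2-O(\log t)$ failures, again except with arbitrarily small polynomial probability. Since $b_0\varphi_0/2=2$, (6) shows that their total excess loss is at least $(N-O(\log t))\log V$. One additional interval contributes at least $-3\log V$. After enlarging $c_1$,
$$\Delta(s,t)\ge\Big(\frac{t-s}h-c_1\log t\Big)\log V\qquad\text{if no grid time in }(s,t)\text{ is anchored}.\tag{9}$$

**Step 5: Compare the two rates.** Take $c_1\ge1$ large enough for a union bound over all rounded models, all $H$, and all pairs of times. With probability at least $1-t^{-2}$, the event $\mathcal E$ and the bounds (8) and (9) hold for all of them.

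Given $\nu$ and $C$, set
$$K=\frac{C+4}{\log V}+c_1\log t,\qquad H=\Big\lfloor\frac{t}{KR^{N_0+1}}\Big\rfloor.$$
The hypothesis on $C$ ensures $H\ge1$. Moreover $K\le t/h=O(K)$.

If the rounded model had no anchored grid time in $(0,t)$, then (9) would give $\Delta(t)\ge C+4$, contrary to (7). Let $s$ be the last anchored grid time in $(0,t)$. Subtracting (9) from (8) with $s'=t+m$ gives
$$\Delta(t,t+m)\le\Big(\frac m{2h}+2c_1\log t\Big)\log V=O\Big(\frac mtC+\log^2t\Big).$$
Together with (7), this proves the theorem. $\square$

**Proof of Corollary 3.2.** Consider the epoch $(t,2t]$. We may assume that $t$ is large, $\varepsilon\le1$ and $C_t\le t$, since otherwise the trivial bound $2t$ suffices.

Let $\delta_k$ be the $\ell_1$ distance between the forecasts of $X_{t+k}$ made by $\nu_t$ and by $\mu$. Forecasts after a null history are arbitrary. Given $X_{1:t}$, (5) shows that
$$2^{-\Delta_{\nu_t}(t,t+m)/2}\exp\Big(\tfrac18\sum_{k\le m}\delta_k^2\Big)$$
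is a nonnegative supermartingale in $m$ with initial value one. At $m=t$ it is therefore at most $t^2$, except with probability $t^{-2}$.

By (2) and Theorem 3.2, $\sum_{k\le t}\delta_k^2=O(\varepsilon t+C_t+\log^2t)$ outside an event of probability $2t^{-2}$. On that event the squared error of the epoch is at most $2t$. Summing over the epochs gives the result. $\square$

### A.4 Proof of Theorem 3.3

Put $r=2d$. For $A\in\Theta$, let $T_A$ be the $2d\times q^r$ matrix that acts on row vectors $z=(v,u)$ by
$$(zT_A)_y=vA_y\mathbf 1-uM_y\mathbf 1\qquad(y\in\mathcal X^r).$$
Each row of $T_A$ has $\ell_1$ norm one.

If $zT_A=0$, then $vA_y\mathbf 1=uM_y\mathbf 1$ for *every* word $y$. For $|y|\le r$ this follows by summing over extensions. For longer words, consider the spans of the vectors $(A_y\mathbf 1;-M_y\mathbf 1)\in\mathbb R^{2d}$ with $|y|\le n$. They increase strictly with $n$ until they stabilize, so they have stabilized by $n=r$.

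Call $A$ *$\sigma$-separated* if every entry of $A$ and every minor of $T_A$ is either zero or at least $\sigma$ in absolute value. Distances in $\Theta$ are entrywise maximum distances.

**Lemma A.2 (A Nearby Separated Tuple).** *For every $B\ge2$ there are $G\ge2$ and $N_1$, depending only on $B,d,q$, with the following property. Let $\sigma_0$ be small enough and put $\sigma_k=\sigma_0^{G^k}$. Then every $A\in\Theta$ is within $\sigma_k^B$ of a $\sigma_k$-separated tuple, for some $k\le N_1$.*

*Proof.* The entries and minors form a list of $N_1$ polynomials in $A$, of bounded degree. We use the Łojasiewicz inequality in the following form. If a nonempty sublist $\mathcal P$ has a nonempty common zero set $Z\subseteq\Theta$, then
$$\operatorname{dist}(A,Z)\le c\max_{f\in\mathcal P}|f(A)|^{\omega}\qquad(A\in\Theta).$$
The exponent $\omega\in(0,1]$ can be taken to depend only on the dimension, the number of polynomials and their degrees (Basu and Mohammad-Nezhad, 2024). Set $G=(B+1)/\omega$.

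Given $A$, one of the $N_1+1$ intervals $(2\sigma_{k+1},2\sigma_k]$, $k\le N_1$, contains none of the values $|f(A)|$. Let $\mathcal P$ consist of the $f$ with $|f(A)|\le2\sigma_{k+1}$. If $\mathcal P$ is empty, then $A$ itself is $\sigma_k$-separated.

Otherwise, for small $\sigma_0$, compactness forces $\mathcal P$ to have a common zero in $\Theta$. The inequality provides one within $O(\sigma_k^{B+1})\le\sigma_k^B$ of $A$. Moving to it changes the other polynomials by $O(\sigma_k^B)$, so they remain at least $\sigma_k$ in absolute value. $\square$

**Lemma A.3 (Agreement Implies Domination).** *Let $A$ be $\sigma$-separated, with $\sigma$ small.*

*(a) For every $z$ there is $z'$, supported within the support of $z$, with $z'T_A=0$ and $\|z-z'\|_1\le(c/\sigma)\|zT_A\|_1$.*

*(b) Let $v,u$ be probability vectors with $\|(v,u)T_A\|_1\le\sigma^{4d+3}$, and let $u(i)\ge\sigma$. Then $vA_y\mathbf 1\ge(\sigma/3)\,e_iM_y\mathbf 1$ for every word $y$.*

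*Proof.* (a) Among the rows indexed by the support of $z$, choose a largest nonsingular square submatrix. Its rows in $T_A$ span all of those rows, so $zT_A=z''T_A$ for some $z''$ supported on them. Cramer's rule gives $\|z''\|_1\le(c/\sigma)\|zT_A\|_1$. Take $z'=z-z''$.

(b) Put $\tau_k=\sigma^{2k+1}$. For some $k\le2d$, no coordinate of $(v,u)$ lies in $[\tau_{k+1},\tau_k)$. Obtain $z$ by setting the coordinates below $\tau_{k+1}$ to zero. Then $\|zT_A\|_1\le(2d+1)\tau_{k+1}$.

Part (a) gives $z'=(v',u')$ with $\|z-z'\|_1\le\tau_k/2$. Hence $z/2\le z'\le3z/2$, and
$$vA_y\mathbf 1\ge\tfrac23v'A_y\mathbf 1=\tfrac23u'M_y\mathbf 1\ge\tfrac\sigma3e_iM_y\mathbf 1.\qquad\square$$

For probability vectors $v,u$ and a word $x$ with $uM_x\mathbf 1>0$, put $u_x=uM_x/(uM_x\mathbf 1)$ and
$$g_A(v,u,x)=\frac{\big\|\big(vA_x,\ (vA_x\mathbf 1)u_x\big)T_A\big\|_1}{uM_x\mathbf 1}.$$
This is the likelihood ratio on $x$, multiplied by the disagreement about the next $r$ symbols. It is convex in $v$.

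**Lemma A.4 (Exponential Merging).** *If $A$ is $\sigma$-separated and $X$ is generated by $(u,M)$, then $\mathbb E\sqrt{g_A(v,u,X_{1:n})}\le4\cdot2^{-\sigma^2n/c}$.*

*Proof.* Within this proof write $\nu=(v,A)$, $\mu=(u,M)$, $g_n=g_A(v,u,X_{1:n})$ and $\Lambda_n=\nu(X_{1:n})/\mu(X_{1:n})$. Let $\Gamma_n$ be the total variation norm, over infinite continuations, of the signed measure
$$\Lambda_n\big(\nu(\cdot\mid X_{1:n})-\mu(\cdot\mid X_{1:n})\big).\tag{10}$$
Vectors in the kernel of $T_A$ represent the zero measure. So Lemma A.3(a) gives $g_n\le\Gamma_n\le Kg_n$, where $K=c/\sigma$.

Take the Jordan decomposition $\nu-\mu=\eta^+-\eta^-$. The ratios $Y_n^\pm=\eta^\pm(X_{1:n})/\mu(X_{1:n})$ are nonnegative supermartingales with initial value $\Gamma_0/2$. The measure (10) equals
$$\sum_\pm\pm Y_n^\pm\big(\eta^\pm(\cdot\mid X_{1:n})-\mu(\cdot\mid X_{1:n})\big).$$
Hence $\Gamma_n\le2(Y^+_n+Y^-_n)$, and Jensen's inequality gives
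$$\mathbb E\sqrt{\Gamma_n}\le\sqrt{2\Gamma_0}.\tag{11}$$

Let $\delta^\pm_n$ be the $\ell_1$ distance between the laws of the next $r$ symbols under $\eta^\pm$ and under $\mu$. The same decomposition gives $g_n\le\sum_\pm Y_n^\pm\delta^\pm_n$. For either sign, (5) yields
$$\mathbb E\big[\sqrt{Y_{n+r}}\mid X_{1:n}\big]\le\sqrt{Y_n}\,(1-\delta_n^2/8).$$
Telescoping, $\sum_k\mathbb E[\sqrt{Y_{kr}}\,\delta_{kr}^2]\le8\sqrt{Y_0}$. For $k$ uniform on $\{0,\dots,R-1\}$, Hölder's inequality now gives
$$\mathbb E\sqrt{Y_{kr}\delta_{kr}}\le\big(\mathbb E\sqrt{Y_{kr}}\big)^{3/4}\big(\mathbb E[\sqrt{Y_{kr}}\,\delta_{kr}^2]\big)^{1/4}\le\sqrt{Y_0}\,(8/R)^{1/4}.$$
So some $k<R$ has $\mathbb E\sqrt{\Gamma_{kr}}\le\sqrt{2K\Gamma_0}\,(8/R)^{1/4}$.

Given $X_{1:n}$, the continuation of $\Gamma$ is $\Lambda_n$ times the same process for the two current filters. We may therefore apply (11) from time $kr$. With $R=\lceil2048K^2\rceil$ this gives
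$$\mathbb E\sqrt{\Gamma_{Rr}}\le2\sqrt{K\Gamma_0}\,(8/R)^{1/4}\le\tfrac12\sqrt{\Gamma_0}.$$
Iterate this bound, apply (11) to the leftover steps, and use $\Gamma_0\le2$. $\square$

**Proof of Theorem 3.3.** Put $\kappa=6D+5$ and $B=\kappa+4d+13$, and take $G,N_1$ from Lemma A.2. We may assume that $\rho=(C+1)/t$ is small, because the error never exceeds two. Choose $\sigma_0$ so that $\sigma_{N_1}=\rho^{1/4}$.

Fix one level $\sigma=\sigma_k$. Choose a $\sigma^B$-net $\mathcal N$ of the $\sigma$-separated tuples, consisting of $O(\sigma^{-Bqd^2})$ such tuples. Include $M$, which is $\sigma$-separated when $\sigma$ is small.

Say that a model $(\pi,A)$ is *at this level* if $A$ is within $2\sigma^B$ of some $A^\circ\in\mathcal N$. By Lemma A.2, every model is at some level, and $\mu$ is at every level. The nonzero entries of $A^\circ$ are at least $\sigma$, so
$$A\ge(1-2\sigma^{B-1})A^\circ.\tag{12}$$

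**Step 1: Define regular blocks.** Let $H=\lceil\sigma^{-3}\rceil$ and $n_0=\lfloor t/H\rfloor$. Cut $n_0$ blocks of length $H$, numbered backward from $t$. This leaves an initial interval $(0,s_0]$ with $s_0<H$. Write $Q_j$ and $S_j$ for the values of $Q$ and $S$ on block $j$.

Consider a block $(s,s+H]$ with word $x$. Put $i=Z_s$, $\mu_i(x)=e_iM_x\mathbf 1$ and $u=e_iM_x/\mu_i(x)$. Its $Q$-value is $\mu_i(x)u(Z_{s+H})$. Call the block *regular* if:

- (R1) $u(Z_{s+H})\ge\sigma$;
- (R2) $g_{A^\circ}(v,e_i,x)\le\sigma^B$ for all $A^\circ\in\mathcal N$ and all probability vectors $v$;
- (R3) $\sum_{n=1}^HS(x_{1:n-1})S(x_{n+1:H})\le\sigma^{-\kappa}\mu_i(x)$.

Given $\mathcal F_s$, (R1) fails with probability at most $d\sigma$. By convexity, (R2) need only be checked at unit vectors. Lemma A.4 then bounds its failure probability by $4d|\mathcal N|\sigma^{-B/2}2^{-1/(c\sigma)}\le\sigma$. By Lemma A.1 and Markov's inequality, (R3) fails with probability at most $qH^{2D+1}\sigma^\kappa\le\sigma$.

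**Step 2: Control the irregular blocks.** Let $W_j=1$ if block $j$ is regular, and $W_j=\sigma^{-8}S_j/Q_j$ otherwise. Put $\theta=1/(3D+11)$. Conditionally on the past of the block, Hölder's inequality and Lemma A.1 bound the mean of $W_j^\theta$ by
$$1+\big((d+2)\sigma\big)^{1-\theta}\sigma^{-(3D+9)\theta}\le2.$$
Thus $\Pr(W_1\cdots W_n>\sigma^{-4n})\le(2\sigma^{4\theta})^n$. Outside an event of probability $O(\sigma^{4\theta})$, we therefore have
$$W_1\cdots W_n\le\sigma^{-4n}\quad(1\le n\le n_0),\qquad S(0,s_0)\le\sigma^{-\kappa}Q(0,s_0).\tag{13}$$
Assume (13). Fix any $\nu=(\pi,A)$ at this level with $\Delta_\nu(t)\le C$.

**Step 3: A cheap block ends in agreement.** Call a block *cheap* if it is regular and $vA_x\mathbf 1\ge\sigma^8Q$, where $v$ is the filter of $\nu$ at its start. If block $j$ is not cheap, then $\nu$ gives it conditional probability at most $\sigma^8W_jQ_j$.

On a cheap block, (R1) gives $vA_x\mathbf 1\ge\sigma^9\mu_i(x)$. Replacing $A$ by $A^\circ$ one factor at a time and using (R3), we get
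$$\|vA_x-vA^\circ_x\|_1\le2d\sigma^{B-\kappa}\mu_i(x).$$
The linear map $\xi\mapsto(\xi,(\xi\mathbf 1)u)T_{A^\circ}$ has $\ell_1$ operator norm at most two. Together with (R2), this shows that the filter $v'$ at the end of the block satisfies
$$\|(v',u)T_{A^\circ}\|_1\le5d\sigma^{B-\kappa-9}\le\sigma^{4d+3}.\tag{14}$$

**Step 4: The final block is cheap.** If no block were cheap, (13) would give
$$\nu(X_{1:t})\le\sigma^{4n_0-\kappa}Q(0,s_0)\prod_jQ_j\le\sigma^{4n_0-\kappa}\mu(X_{1:t})/p.$$
Since $t/H\ge(C+1)\rho^{-1/4}/2$, this contradicts $\Delta_\nu(t)\le C$ for small $\rho$.

Let block $n+1$ be the latest cheap block, and suppose $n\ge1$. Let $y$ be the word on the $n$ blocks that follow it. By (12), (14), (R1) and Lemma A.3(b),
$$v'A_y\mathbf 1\ge(1-2\sigma^{B-1})^{nH}\,\frac\sigma3\prod_{j\le n}Q_j\ge\sigma^{2n}\prod_{j\le n}Q_j.$$
None of these $n$ blocks is cheap, so (13) gives $v'A_y\mathbf 1\le\sigma^{4n}\prod_{j\le n}Q_j$. This is a contradiction. Hence block 1 is cheap.

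**Step 5: Read off the forecast.** Apply (14) to block 1, and recall that $A$ is within $2\sigma^B$ of $A^\circ$. The forecast of $\nu$ is then within $\sigma$ of $(uM_a\mathbf 1)_a$ in $\ell_1$. This vector does not depend on $\nu$, and the argument applies to $\mu$ itself. Therefore $\operatorname{err}_t(\nu)\le4\sigma^2$.

Take a union bound over the $N_1+1$ levels. The supremum in the theorem is at most $4\sigma_0^2$ outside an event of probability $O(\sigma_0^{4\theta})$. Its expectation is thus $O(\sigma_0^{4\theta})=O(\rho^\alpha)$, where $\alpha=\theta/G^{N_1}$. $\square$

## B Proof for signed models

**Proof of Theorem 4.1.** Take the alphabet $\{+1,-1,\#\}$.

**Step 1: Define the models.** The state is a triple $(g,f,b)$, initially $(1,0,0)$. On reading a symbol $a$, update simultaneously by
$$(g,f)\leftarrow\begin{cases}(g+af/5,\ 6f/5),&a=\pm1,\\ (g,\ \delta g)/\sqrt{1+\delta^2},&a=\#,\end{cases}\qquad b\leftarrow3\beta(a)\Big(b+\frac{f^2}{75}\Big).$$
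Set $\nu_\delta(x)=3^{-|x|}(g^2+f^2+b)$, evaluated after reading $x$.

Averaged over the three symbols, the new value of $g^2+f^2$ is $g^2+\frac{74}{75}f^2$, and the new value of $b$ is $b+\frac1{75}f^2$. So $\nu_\delta$ is a probability measure, and $\nu_0=\mu$.

The updates are linear in the vector $(g^2-gf,\ gf,\ f^2,\ b)$, with bounded rational coefficients. The coordinates of this vector sum to $g^2+f^2+b$. Hence $\nu_\delta$ is a four-dimensional signed model.

**Step 2: Compute the effect of a run.** Let $y_1,y_2,\dots$ be the words between consecutive occurrences of $\#$. They are i.i.d., with $\Pr(y)=3^{-|y|-1}$. For $y=a_1\cdots a_k$ put
$$F(y)=\tfrac15\sum_{i=1}^ka_i(6/5)^{i-1}.$$
Just after a $\#$ we have $f=\delta g$. Reading $y\#$ from there multiplies $g$ by $(1+\delta F(y))/\sqrt{1+\delta^2}$.

Distinct words $y,y'$ of length at most $L$ satisfy
$$|F(y)-F(y')|\ge5^{-L}.\tag{15}$$
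To see this, write the difference as $5^{-k}\sum_{i\le k}c_i6^{i-1}5^{k-i}$, with $k\le L$, integers $|c_i|\le2$ and $c_k\ne0$. The sum is an integer that is nonzero modulo five.

**Step 3: Find a recent run that is new.** Let $n=\lceil2\log_3t\rceil$. With probability tending to one, all of the following hold.

1. *The last $t^{4/5}$ symbols of $X_{1:t}$ contain a word $\#y^*\#$ with $|y^*|=n$ and $|F(y^*)|\ge t^{0.3}$.* For any first $n-1$ signs, one choice of the last sign makes $|F|\ge(6/5)^{n-1}/5\ge t^{0.3}$. So each of the $\lfloor t^{4/5}/(n+2)\rfloor$ disjoint windows succeeds independently, with probability at least $(2/3)^n/18=\Omega(t^{-0.74})$.
2. *No word of length $n$ occurs twice among $y_1,\dots,y_t$.* The failure probability is at most $t^2(2/9)^n\le(2/3)^n$.
3. *Each of $y_1,\dots,y_t$ has length at most $4\log t$.* The failure probability is at most $t(2/3)^{4\log t}$.
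4. *$\sum_{j\le t}|F(y_j)|\le t\log t$.* This follows from Markov's inequality, since $\mathbb E|F(y_1)|\le\frac15\sum_{i\ge1}(2/3)^i(6/5)^{i-1}=\frac23$.

**Step 4: Cancel the amplitude.** Choose $\delta=-1/F(y^*)$. It has bit length $O(\log t)$, and $t^{-O(1)}\le|\delta|\le t^{-0.3}$. After the $\#$ that closes $y^*$ we have $g=f=0$. Both stay zero, so every later forecast is $\beta$.

It remains to bound the loss. Each earlier run $y_j$ differs from $y^*$. By (15) and item 3, $|1+\delta F(y_j)|\ge t^{-O(1)}$. Treating the cases $|\delta F(y_j)|\le1/2$ and $|\delta F(y_j)|>1/2$ separately gives
$$-\log|1+\delta F(y_j)|\le O(\log t)\,|\delta F(y_j)|.$$
By item 4, these terms sum to at most $O(t^{0.7}\log^2t)$. The normalizing factors cost a further $O(t\delta^2)=O(t^{0.4})$ bits. So just after the $\#$ that opens $y^*$,
$$f^2=\delta^2g^2\ge2^{-O(t^{0.7}\log^2t)}.$$
The mass $f^2/75$ then enters $b$. There it loses at most a constant factor on each of the at most $t^{4/5}$ remaining symbols. Hence $\Delta_{\nu_\delta}(t)\le O(t^{4/5})$.

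**Step 5: Verify approximate optimality.** For $\lambda\ge1$, the variable $\sum_\nu w_\nu^\lambda\,\nu(X_{1:t})/\mu(X_{1:t})$ has mean at most one. As in Li et al. (2026, Lemma 4.1), Markov's inequality gives
$$\inf_\nu L_t(\nu)\ge t\log3-\log t$$
with probability at least $1-1/t$. The model of Step 4 has score at most $t\log3+O(t^{4/5})$. It is therefore within $O(t^{4/5})$ of the optimum, and within a factor $1+\varepsilon$ for large $t$. Select it whenever these events occur, and select an exact minimizer otherwise. $\square$
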